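# CONTINUOUS TIME DYNAMIC PROGRAMMING WITH AND WITHOUT STRUCTURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a time-homogeneous, finite horizon, continuous time Markov decision process on $\mathbb Z^m$. The state lists the contents of $m$ buffers. It is moved by controlled activities and by uncontrolled batch inputs and withdrawals, and a separable convex cost is paid at the horizon. For connected networks whose activities change each buffer by at most one unit, we prove a dichotomy. Count an activity and its reverse as one link. If no buffer is touched by more than two links, a threshold policy is always optimal. If some buffer is touched by three, then suitable rates, batches and costs make the optimal return function approximate any given function on any finite set of states, and make any given acceptance region in that set strictly optimal for one class of offers. The proof rests on a converse to the inductive method, valid for every network. The closure of the set of return functions is exactly the smallest closed convex cone that contains the terminal costs and is preserved by the single-class optimization operators.

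## I. INTRODUCTION

Lippman [9] obtained a continuous time decision problem as the limit of uniformized problems [8] with increasing transition rates. A property of the return function that can be proved by induction in the approximating problems then holds in continuous time. He illustrated this with three queueing models, each having one buffer and an optimal threshold policy, and observed that natural models often have the structure which the method needs. This leaves two questions. Which systems have such structure? And when no induction can be found, is the fault in the method or in the system?

We answer both for the multi-buffer form of his examples. The state lies in $\mathbb Z^m$. Offers to perform activities arrive in Poisson streams and may be accepted or rejected. Uncontrolled Poisson streams add and remove batches, and a separable convex cost is paid at a finite horizon. None of the data depends on time.

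First, the method is complete for this class of problems (Theorem 5). An induction hypothesis must survive sums of functions, and optimization steps applied in any order. A time-homogeneous problem seems to offer much less freedom, since all of its events run together at constant rates. Nevertheless, every function generated by those operations is a limit of return functions of time-homogeneous problems on the same network.

Second, suppose that the network is connected and that activities change each buffer by at most one unit, and count an activity and its reverse as one link. If each buffer is touched by at most two links, threshold policies are optimal (Theorem 2). If even one buffer is touched by three, the return functions are dense among all functions on any finite set of states (Theorem 9). In that case no nontrivial linear inequality among finitely many values of the return function holds for all data. We also determine exactly when threshold policies are always optimal for activities of arbitrary integer size (Corollary 10).

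The closest earlier work gives sufficient conditions for structure. Hajek [5] treated two stations, and Weber and Stidham [15] treated series and cycles of queues. Their submodularity argument was extended by Veatch and Wein [14] and by Glasserman and Yao [4]. Koole [6] catalogues the operators and the inequalities they preserve, and has stressed how hard it is to pass from two dimensions to three [7]. Smith and McCardle [12] formulate the inductive method in terms of closed convex cones, which is the easy inclusion in Theorem 5. Theorem 2 covers some networks that are not submodular, but it is a short deduction from an inequality of Tamura and Tsurumi [13]. The main contribution here is the pair of converses, Theorems 5 and 9.

The problems that we construct use large batches of both signs, nonlinear terminal costs, and widely separated rates. The converses do not address infinite horizons, or subclasses such as linear holding costs with single arrivals.

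Section II defines the problem, and Section III treats the networks with structure. Section IV identifies the return functions, and Section V treats the networks without structure. Three applications are given in Section VI.

## II. NOTATION AND PROBLEM DEFINITION

A *network* is a finite set $B\subset\mathbb Z^m\setminus\{0\}$ of *activities*. Activity $b$ *touches* buffer $k$ if $b_k\ne0$, and we assume that every buffer is touched. Each activity determines a *link*, with $b$ and $-b$ determining the same one. We do not require that $-b\in B$. The network is

- *connected* if the buffers cannot be split into two nonempty sets with no activity touching both;
- a *unit* network if every $b_k$ lies in $\{-1,0,1\}$;
- *narrow* if each buffer is touched by at most two links, and two links touching the same buffer change it by the same absolute amount.

A function $g(x)=\sum_k g_k(x_k)$ is a *simple cost* if each $g_k$ is convex and piecewise linear with finitely many pieces. In particular, affine functions are simple.

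A *problem* on $B$ has state space $\mathbb Z^m$, a horizon $T<\infty$, and the following data.

1. There are finitely many classes of offers. Class $l$ offers arrive in a Poisson stream of rate $\lambda_l$. Accepting one costs $c_l\in\mathbb R$ and moves the state from $x$ to $x+b^l$, where $b^l\in B$.
2. There is a finitely supported measure $\nu$ on $\mathbb Z^m$. The uncontrolled jump $x\to x+\xi$ occurs at rate $\nu(\xi)$.
3. A simple cost $g$ is paid at the horizon.

Thus customers are selected as in Example 1 of [9], and there is a terminal cost as in Example 3. A choice among service rates $0=\mu_0<\mu_1<\cdots$ at convex cost, as in Example 2, is obtained by taking one class for each increment of the rate.

Write $\Delta_bf(x)=f(x+b)-f(x)$ and $Q_\nu f=\sum_\xi\nu(\xi)\Delta_\xi f$. The *return function* $V_t$ is the minimal expected cost when $t$ units of time remain. It satisfies

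$$\dot V_t=Q_\nu V_t+\sum_l\lambda_l\min\{0,\ \Delta_{b^l}V_t+c_l\},\qquad V_0=g. \tag{1}$$

Put $|x|=\sum|x_k|$ and $\|f\|=\sup_x|f(x)|/(1+|x|)^4$. The right side of (1) is Lipschitz in this norm, so the solution is unique. As in Theorem 5 and Corollary 6 of [9], a policy is optimal from all states and times if and only if it attains the minima in (1) for almost all $t$.

We use four standard facts. The first two remain true when the data are piecewise continuous in $t$, and when a running cost $p(t)\cdot x$ is added to (1). In them, $U$ solves the equation for $V$ with an error $e_t$ added to the right side.

**(F1)** $\sup_x(U_t-V_t)\le\sup_x(U_0-V_0)+\int_0^t\sup_xe_s\,ds$, and likewise with all signs reversed. This is the comparison principle.

**(F2)** $\|U_T-V_T\|\le C\big(\|U_0-V_0\|+\int_0^T\|e_t\|\,dt\big)$, where $C$ depends only on $T$ and on the rates and jumps in the equation for $V$. This is Gronwall's inequality.

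**(F3)** The map $V_0\mapsto V_t$ in (1) commutes with translations. Hence a bound $\Delta_zV_0\le\gamma$ is inherited by $V_t$, and so is a Lipschitz constant.

**(F4)** A pointwise convergent sequence with $|f_n(x)|\le C(1+|x|)^3$ converges in norm. This applies when the $f_n$ have a common Lipschitz constant.

Let $M_{b,c,s}f$ be the solution of (1) at time $s$, started from $f$, when $\nu=0$ and there is a single class with activity $b$, cost $c$ and rate 1. This is the continuous time form of one inductive step. We have $M_{b,c,s}f\le f$, with equality if $\Delta_bf+c\ge0$ everywhere. For $\gamma>0$, affine $\ell$ and Lipschitz $f$,

$$\gamma M_{b,c,s}f=M_{b,\gamma c,s}(\gamma f),\qquad M_{b,c,s}(f+\ell)=M_{b,\,c+\Delta_b\ell,\,s}f+\ell, \tag{2}$$

$$\lim_{s\to\infty}M_{b,c,s}f(x)=\inf_{n\ge0}\{f(x+nb)+nc\}. \tag{3}$$

For (3), note that the right side is a lower bound under every policy, and consider accepting exactly the first $n$ offers.

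## III. NETWORKS WITH STRUCTURE

In this section only, the model may be enlarged as follows. The terminal cost $g$ and an additional holding cost rate $h$ are any separable convex functions of polynomial growth. Costs are discounted at rate $\alpha\ge0$, and $T=\infty$ is permitted if $\alpha>0$. The state space is a product $S$ of integer intervals which the uncontrolled jumps map into itself. Offers leading out of $S$ must be rejected, and we set $g=h=V_t=+\infty$ off $S$.

Choose one activity from each link, say $\beta^1,\dots,\beta^n$, and put $\beta(d)=\sum d_i\beta^i$ for $d\in\mathbb Z^n$. Let $\operatorname{sgn}d\in\{-1,0,1\}^n$ be the vector of signs. Let $\mathcal K$ be the set of $f:\mathbb Z^m\to\mathbb R\cup\{+\infty\}$ such that, for all $x$ and $d$,

$$f(x)+f(x+\beta(d))\ \ge\ f(x+\beta(\operatorname{sgn}d))+f(x+\beta(d-\operatorname{sgn}d)). \tag{4}$$

In the variables $d$, this is a case of the parallelogram inequality for directed discrete midpoint convex functions [13, Theorem 4.6]. The first assertion below also follows from that inequality and Theorem 3.8 of [13].

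**LEMMA 1.** If $B$ is narrow, then $\mathcal K$ contains every separable convex function. If $f\in\mathcal K$, $b\in B$ and $c\in\mathbb R$, then $\min\{f,\ f(\cdot+b)+c\}\in\mathcal K$.

*Proof:* For integers $u$ and $v$, the number $\operatorname{sgn}u+\operatorname{sgn}v$ lies between $0$ and $u+v$. By narrowness, each coordinate of $\beta(\operatorname{sgn}d)$ therefore lies between $0$ and the same coordinate of $\beta(d)$. Convexity gives the first assertion.

For the second, write $b=\epsilon\beta^j$ with $\epsilon=\pm1$, and let $y,z$ be the two points on the right of (4). Let $\delta,\delta'\in\{0,1\}$ be minimizing decisions at $x$ and $x+\beta(d)$, with 1 meaning acceptance. Apply (4) to $x+\delta b$ and $d'=d+(\delta'-\delta)\epsilon e_j$. Either $\operatorname{sgn}d'=\operatorname{sgn}d$, or $\operatorname{sgn}d'-\operatorname{sgn}d=d'-d$. The points on the right are $y+\delta b,\ z+\delta'b$ in the first case and $y+\delta'b,\ z+\delta b$ in the second. Now add $(\delta+\delta')c$ to both sides. Q.E.D.

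A *threshold policy* is one for which, at each time and for each class $l$, acceptance in state $x+b^l$ implies acceptance in state $x$.

**THEOREM 2.** On a narrow network a threshold policy is optimal. More precisely, let $b=\pm\beta^j$ be an activity, and let $z\in\{-1,0,1\}^n$ with $z_j=0$. If $x$ and $x'=x+b+\beta(z)$ lie in $S$, then $\Delta_bV_t(x')\ge\Delta_bV_t(x)$.

*Proof:* We follow the method of [9]. Let $\Lambda$ be the total rate of offers and uncontrolled jumps, and take $\Lambda_N=N/t>\Lambda$. Set $W_0=g$ and

$$(\alpha+\Lambda_N)W_{i+1}=h+\sum_\xi\nu(\xi)W_i(\cdot+\xi)+\sum_l\lambda_l\min\{W_i,\ W_i(\cdot+b^l)+c_l\}+(\Lambda_N-\Lambda)W_i .$$

The set $\mathcal K$ is closed under sums, positive multiples and translations, so each $W_i\in\mathcal K$ by Lemma 1. On $S$, the recursion is Euler's scheme with step $1/(\alpha+\Lambda_N)$ for the optimality equation, which is Lipschitz in a polynomially weighted norm. Hence $W_N\to V_t$ pointwise, and $V_t\in\mathcal K$. For $\alpha>0$ and $T=\infty$, let $t\to\infty$.

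Taking $d=\pm2e_j+z$ in (4) gives the stated inequality. The case $z=0$ shows that accepting exactly when $\Delta_{b^l}V_t+c_l<0$ is a threshold policy. Q.E.D.

## IV. FINITE HORIZON RETURN FUNCTIONS

We return to the model of Section II and fix an arbitrary network. Let $\mathcal R$ be the norm closure of the set of return functions $V_T$ of all problems on it. Rescaling the rates shows that $\mathcal R$ does not depend on $T>0$. It is closed under the addition of constants.

Let $\mathcal F_r$ be the set of functions given by expressions built from simple costs, finite sums, and at most $r$ occurrences of operators $M_{b,c,s}$. These functions are Lipschitz. By (2) and (F3), each $\mathcal F_r$ is closed under positive multiples and translations. The closure $\mathcal C$ of $\bigcup_r\mathcal F_r$ is therefore translation invariant. It is the smallest closed convex cone that contains the simple costs and is preserved by all the $M_{b,c,s}$.

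We shall prove that $\mathcal R=\mathcal C$. We first use rare large batches to imitate prices that vary in time. Such prices can then switch classes of offers on and off. Finally, we form a sum by producing one summand in a distant part of the state space.

**LEMMA 3.** Let $p$ be a polynomial with values in $\mathbb R^m$. If $V$ solves (1) with $g$ simple and with $p(t)\cdot x$ added to the right side, then $V_T\in\mathcal R$.

*Proof:* Write $p(t)\cdot x$ as a sum of terms $\pm at^{d-1}x_k$ with $a>0$ and $d\ge1$, and use induction on their number. We remove a term with the sign $+$; the other sign is symmetric.

Take $0<\rho<1$ and a positive integer $K$, and put $A=a(d-1)!/\rho^d$ and $\zeta=Ke_k$. Delete the term, add the uncontrolled jump $\zeta$ at rate $\rho$, and add $A\,(x_k-(d-\tfrac12)K)^+$ to $g$. The new solution $\tilde V$ has $\tilde V_T\in\mathcal R$ by the induction hypothesis.

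Let $N$ be the number of new jumps in time $t$. Let $D$ be the total length of all other jumps and of all offered moves in time $T$. Then $\mathbb ED$ is finite and independent of $\rho$ and $K$.

Start two copies of the process at $y$ and $y+x$, where $y\in\{0,\zeta\}$, and give them the same events and the same decisions. Apart from the added terminal cost, their costs differ by at most $C|x|$, with $C$ independent of $\rho$ and $K$. If $D+|x|<K/2$, their added terminal costs differ by exactly $Ax_k\mathbf 1\{N\ge d-y_k/K\}$. In any case the difference is within $A|x|$ of this amount. Using the optimal decisions of each copy in turn, and Markov's inequality, we get

$$\big|\tilde V_t(y+x)-\tilde V_t(y)-Ax_kP(N\ge d-y_k/K)\big|\le C|x|+2A|x|(\mathbb ED+|x|)/K .$$

Subtract the cases $y=\zeta$ and $y=0$, and note that $\rho AP(N=d-1)=at^{d-1}e^{-\rho t}$. This gives

$$\rho\,\Delta_\zeta\tilde V_t(x)=\rho\,\Delta_\zeta\tilde V_t(0)+at^{d-1}x_k+e_t(x),\qquad\|e_t\|\le C(\rho+A/K).$$

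Thus $\tilde V_t-\int_0^t\rho\,\Delta_\zeta\tilde V_s(0)\,ds$ solves the equation for $V$ with error $e_t$. Its initial error has norm at most $CA/K$. Let $K\to\infty$ and then $\rho\to0$, and apply (F2). Q.E.D.

A *program* $\Pi$ consists of a finitely supported measure $\nu$ and a finite list of steps. Each step is either an operator $M_{b,c,s}$ or a *wait* $e^{\tau Q_\nu}$, with the same $\nu$ in every wait. We write $\Pi f$ for the result of applying the steps to $f$ in order. The map $f\mapsto\Pi f$ is norm continuous.

**LEMMA 4.** If $g$ is simple, then $\Pi g\in\mathcal R$ for every program $\Pi$.

*Proof:* Let the operator steps have parameters $(b^l,c_l,s_l)$, $l=1,\dots,r$, and let $L$ be a Lipschitz constant of $g$. Choose in turn numbers $\kappa_l$ and vectors $\sigma^l$ with

$$\kappa_l\ge L|b^l|+\sum_{i<l}|\sigma^i\cdot b^l|,\qquad \kappa_l+\sigma^l\cdot b^l=c_l .$$

Run the program from $g$, performing operator step $l$ at rate $\lambda_l$ for a time $s_l/\lambda_l$. Let $U_t$, $0\le t\le T$, be the trajectory. Each $U_t$ has Lipschitz constant $L$. Put $\sigma(t)=\sigma^l$ during step $l$ and $\sigma(t)=0$ during the waits, and compare $U$ with the equation

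$$\dot W_t=Q_\nu W_t+\sum_l\lambda_l\min\{0,\ \Delta_{b^l}W_t+\kappa_l+\sigma(t)\cdot b^l\},\qquad W_0=g. \tag{5}$$

During a wait, every minimum in (5) vanishes at $U_t$, so there is no error. During step $l$, the $l$th term is exactly $\dot U_t$ and the later terms vanish. The error is then at most $C(1+\lambda_1+\dots+\lambda_{l-1})$, uniformly in $x$, where $C$ does not depend on the $\lambda$'s. Since this step lasts $s_l/\lambda_l$, we can choose $\lambda_1,\lambda_2,\dots$ in turn so that the integrated error is below a given $\varepsilon$.

Next replace $\sigma$ by a polynomial $\tilde\sigma$ with $\tilde\sigma(0)=\tilde\sigma(T)=0$ and $\sum_l\lambda_l\int_0^T|(\sigma-\tilde\sigma)\cdot b^l|\,dt<\varepsilon$. By (F1), the corresponding solution of (5) has $\sup|W_T-\Pi g|\le2\varepsilon$.

Up to an additive function of $t$, the function $W_t(x)+\tilde\sigma(t)\cdot x$ solves (1) with the constant costs $\kappa_l$ and the added term $\tilde\sigma'(t)\cdot x$. Hence $W_T\in\mathcal R$ by Lemma 3. Q.E.D.

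**THEOREM 5.** For every network, $\mathcal R=\mathcal C$.

*Proof:* A wait is a mixture of translations, so it preserves $\mathcal C$. The right side of (1) is a sum of Lipschitz vector fields whose flows are waits and operators $M_{b,c,s}$. The Lie product formula therefore gives $\mathcal R\subset\mathcal C$.

For the converse, we prove by induction on $r$ that $\Pi f\in\mathcal R$ for every $f\in\mathcal F_r$ and *every* program $\Pi$. Taking $\Pi$ to be the identity then proves the theorem. Lemma 4 is the case $r=0$. So let $\Pi$ have measure $\nu$, and let

$$f=G+M_{b,c,s}F,$$

where $G$ and $F$ together use at most $r-1$ operators. Below, $C$ denotes constants independent of $x$ and of a large integer $K$.

*Step 1: a direction.* Choose $\omega=-\sum_{a\in B}n_aa$, with nonnegative integers $n_a$, so that $|\omega_k|\ge2$ for all $k$, and $\omega_kb_k<0$ whenever $b_k\ne0$. To do this, first choose the $n_a$ so that no coordinate vanishes, then increase $n_b$, and then double. Put $\epsilon=\operatorname{sgn}\omega$, so that $\epsilon\cdot b=-|b|$.

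There is an affine function $\ell_0$ such that $\tilde F=F-\ell_0$ satisfies

$$|\tilde F(y)|\le Cw(y),\qquad w(y)=\sum_ke^{\epsilon_ky_k}. \tag{6}$$

Indeed, this property holds for simple costs and is preserved by sums. It is also preserved by each operator $M$. For $M$ takes affine functions to affine functions, and if $|f_1-f_2|\le Cw$, then $|Mf_1-Mf_2|\le Cw\,\mathbb Ee^{N|a|}$, where $a$ is the activity of $M$ and $N$ is the Poisson number of offers.

Let $A$ be a Lipschitz constant of $\tilde F$, and put

$$\ell(x)=A\,\epsilon\cdot x-\ell_0(x),\qquad c'=c-\Delta_b\ell,\qquad\tilde G=G-\ell .$$

Since $\epsilon\cdot b<0$, we may take $A$ so large that $c'\ge1$.

*Step 2: applying the operator at a distance.* Put $\xi=K\omega$ and $\Phi(x)=A\sum_k(|x_k|-K)^+$, and define

$$f_K^0=\tilde G+K^2\big[\tilde F(\cdot-\xi)+\Phi\big],\qquad f_K=M_{b,K^2c',s}f^0_K .$$

Then $f^0_K\in\mathcal F_{r-1}$. On the cube $\max|x_k|\le K$, (6) gives $|\tilde F(x-\xi)|\le Ce^{-K}$. By the Lipschitz property, $|\tilde F(x-\xi)|\le Ce^{-K}+\Phi(x)$ for all $x$. For large $K$, the operator $M_{b,K^2c',s}$ fixes $\tilde G$. It is monotone and never increases a function, so

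$$\tilde G-CK^2e^{-K}\le f_K\le\tilde G+CK^2e^{-K}+2K^2\Phi. \tag{7}$$

Thus $f_K\to\tilde G$ pointwise. Note also that $K^2\Phi(x)\le A|x|^3$.

The functions $K^{-2}f_K^0$ have a common Lipschitz constant, and hence so do the functions $u_K=K^{-2}f_K=M_{b,c',s}(K^{-2}f^0_K)$. Pointwise, $u_K\to0$ and

$$K^{-2}f^0_K(x+\xi)-\Phi(\xi)\to\tilde F(x)+A\,\epsilon\cdot x=F(x)+\ell(x).$$

By (F2)–(F4) and (2),

$$u_K(\cdot+\xi)-\Phi(\xi)\to M_{b,c',s}(F+\ell)=M_{b,c,s}F+\ell. \tag{8}$$

*Step 3: forming the sum.* Put $\nu_K=\nu+K^{-3/2}\delta_\xi$ and $\tau=K^{-1/2}$, and let

$$h_K=e^{\tau Q_{\nu_K}}f_K-\Phi(\xi).$$

The number $N$ of added jumps during this wait is Poisson with mean $K^{-2}$. Since $|\Delta_\xi f_K|\le CK^3$,

$$\mathbb Ef_K(x+N\xi)=f_K(x)+u_K(x+\xi)-u_K(x)+O(1/K),$$

uniformly in $x$. The remaining factor $e^{\tau Q_\nu}$ of the wait tends to the identity and preserves polynomial bounds up to a constant. By (7) and (8), $h_K\to\tilde G+M_{b,c,s}F+\ell=f$ pointwise, and

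$$-C(1+|x|)\le h_K(x)\le C(1+|x|)^3. \tag{9}$$

*Step 4: removing the distant values.* The added stream continues during later waits, so we must make it harmless. With $C$ as in (9), fix $L\ge1+(C+\operatorname{Lip}f)\max_{a\in B}|a|$. Put

$$\hat h_K(x)=\min\Big\{h_K\Big(x+\sum_{a\in B}j_aa\Big)+L\sum_{a\in B}j_a\ :\ j_a\in\{0,1,2,\dots\}\Big\}.$$

The expression in braces is at least $-C(1+|x|)+\sum j_a$. Hence $\hat h_K$ also satisfies (9), and for each $x$ the minimum is attained in a finite set independent of $K$. By the choice of $L$, it follows that $\hat h_K\to f$ pointwise, and so in norm. Since $x$ is reached from $x+\xi$ by $K\sum n_a$ activities,

$$\Delta_\xi\hat h_K\le CK. \tag{10}$$

Let $\Pi_K$ be $\Pi$ with $\nu_K$ in place of $\nu$. Apply to $f_K^0$ the following program with measure $\nu_K$: the operator of Step 2, the wait of Step 3, an operator $M_{a,L,s_a}$ for each $a\in B$, and then $\Pi_K$. The result lies in $\mathcal R$ by the induction hypothesis. With $K$ fixed, let the $s_a$ tend to infinity one after another. By (3), (F3) and (F4), we obtain $\Pi_K\hat h_K\in\mathcal R$.

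*Step 5: the limit.* Let $U_t$ be the trajectory of $\Pi_K$ from $\hat h_K$, with operator steps run at rate 1. It solves the equation of $\Pi$ with an error $e_t$, which equals $K^{-3/2}\Delta_\xi U_t$ during waits and is zero otherwise.

By (10) and (F3), $e_t\le CK^{-1/2}$. Then (F1) and (9) give $U_t(x)\le C(1+|x|)^3$. Also, $U$ dominates the trajectory of $\Pi_K$ from $-C(1+|x|)$. That trajectory has a fixed Lipschitz constant, so its time derivative is bounded independently of $K$. Hence $U_t(x)\ge-C(1+|x|)$.

These bounds give $e_t(x)\ge-CK^{-3/2}\big[K+(1+|x|)^3\big]$, and therefore $\|e_t\|\le CK^{-1/2}$. By (F2), $\Pi_K\hat h_K\to\Pi f$. Thus $\Pi f\in\mathcal R$. Q.E.D.

**REMARK.** Consider a property defined by a closed set of functions, such as a family of weak linear inequalities among finitely many values each. By Theorem 5, it holds for all problems on a network if and only if it is implied by an induction hypothesis, meaning a closed convex cone that contains the simple costs and is preserved by the $M_{b,c,s}$.

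## V. NETWORKS WITHOUT STRUCTURE

We now show that $\mathcal C$ contains every periodic function when three links meet at a buffer, under the hypotheses of Theorem 9. Asking which functions can be expressed by sums and minimizations is familiar from valued constraint satisfaction [2]. The role of sums and intersections of subgroups in discrete convexity was brought out by Danilov and Koshevoy [3].

Call a subgroup $\Gamma\subset\mathbb Z^m$ *definable* if there is a Lipschitz, $\Gamma$-invariant $f\in\mathcal C$ with $f=0$ on $\Gamma$ and $f\ge1$ elsewhere.

**LEMMA 6.** The groups $\mathbb Z^m$ and $\{x:x_k=0\}$ are definable. If $\Gamma$ and $\Gamma'$ are definable and $b\in B$, then $\Gamma\cap\Gamma'$ and $\Gamma+\mathbb Zb$ are definable.

*Proof:* Use the functions $0$, $|x_k|$, $f+f'$, and $\inf_{j\in\mathbb Z}f(x+jb)$. The last is a pointwise limit of translates of $\inf_{j\ge0}f(x+jb)$, so it lies in $\mathcal C$ by (3) and (F4). Q.E.D.

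A function is *periodic* if it is invariant under a subgroup of finite index. Let $\mathcal Z$ be the set of periodic functions in $\mathcal C$. The translates of a periodic $f$ over one period sum to a constant, so $-f$ is a constant plus a sum of translates of $f$. Hence $\mathcal Z$ is a vector space.

Let $X$ be the set of characters $\chi$ of $\mathbb Z^m$ of finite order whose real and imaginary parts lie in $\mathcal Z$. By (F4), a character of finite order that is a pointwise limit of members of $X$ lies in $X$.

**LEMMA 7.**

(a) The kernel of each $\chi\in X$ is definable.

(b) A definable group $H$ of finite index is the intersection of the kernels of those $\chi\in X$ that are trivial on $H$.

(c) If $b\in B$, and $\chi_1,\dots,\chi_r\in X$ satisfy $\chi_i(b)\ne1$, then the group they generate lies in $X$.

*Proof:* For (a), use a multiple of $1-\operatorname{Re}\chi$.

For (b), expand a function $f$ defining $H$ in the characters of $\mathbb Z^m/H$. Each term is a linear combination of translates of $f$, so the characters that occur lie in $X$. If all of them equal 1 at $x$, then $f(x)=f(0)=0$, and $x\in H$.

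For (c), let $f\in\mathcal Z$. The functions $M_{b,c,s}f$ lie in the finite-dimensional space of members of $\mathcal Z$ having the periods of $f$. So does their derivative at $s=0$, which is $\min\{0,\Delta_bf+c\}$. As $c$ varies, these functions and the constants span all functions of $\Delta_bf$, since $\Delta_bf$ has finite range. In particular, $(\Delta_bf)^r\in\mathcal Z$.

By polarization, $\Delta_bf_1\cdots\Delta_bf_r\in\mathcal Z$ whenever $f_1,\dots,f_r\in\mathcal Z$. The same holds for the complex span of $\mathcal Z$. Since $\Delta_b\chi_i=(\chi_i(b)-1)\chi_i$, every product of the $\chi_i$, with repetitions allowed, lies in $X$. As the $\chi_i$ have finite order, these products form the group they generate. Q.E.D.

By a *form* we mean a linear map $\varphi:\mathbb Z^m\to\mathbb Q$. A nonzero form is *visible* if some definable group $\Gamma_\varphi$ has finite index in $\ker\varphi$. The coordinates are visible. A form is *free* if $e^{2\pi i\theta\varphi}\in X$ for every rational $\theta$.

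**LEMMA 8.** Let $b\in B$.

(a) If $\varphi,\psi$ are visible and linearly independent, and $\varphi(b)\neq0$, then $\psi-\dfrac{\psi(b)}{\varphi(b)}\varphi$ is visible.

(b) Every rational linear combination of free forms that do not vanish at $b$ is free.

(c) Suppose that $\psi(b)\ne0$ and that $\Gamma$ has finite index in $\ker\psi$. If there are definable groups $H_n\supset\Gamma$ of finite index in $\mathbb Z^m$ such that the order of $b$ modulo $H_n$ is unbounded, then $\psi$ is free.

*Proof:* For (a), the definable group $(\Gamma_\varphi\cap\Gamma_\psi)+\mathbb Zb$ has rank $m-1$ and lies in the kernel of the new form.

For (b), if $\theta\varphi(b)\ne0$, then $e^{2\pi i\theta\varphi}$ is a power of $e^{2\pi i\theta\varphi/n}$, which is nontrivial at $b$ for large $n$. Apply Lemma 7(c).

For (c), Lemma 7(b) shows that infinitely many $\chi\in X$ are trivial on $\Gamma$ and nontrivial at $b$. Otherwise a common multiple of their orders would bound the order of $b$ modulo every $H_n$. By Lemma 7(c), these characters generate an infinite group contained in $X$. Its members that are trivial on $\ker\psi$ form a subgroup of finite index. This is an infinite, and hence dense, subgroup of the circle $\{e^{2\pi i\theta\psi}:\theta\in\mathbb R\}$. Taking pointwise limits shows that $\psi$ is free. Q.E.D.

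We refer to the operation in (a) as *eliminating* $b$. In a unit network, distinct links are automatically not proportional.

**THEOREM 9.** Suppose that the network is connected, that distinct links are not proportional, and that some buffer is touched by at least three links. Let $T>0$, and let $W\subset\mathbb Z^m$ be finite.

(i) For every $f:W\to\mathbb R$ and $\varepsilon>0$, there is a problem on the network with $|V_T-f|<\varepsilon$ on $W$.

(ii) For every $b\in B$ and $W'\subset W$, there is a problem with a class of activity $b$ whose offers, throughout an initial interval of time, it is strictly optimal to accept on $W'$ and to reject on $W\setminus W'$.

*Proof:* We show that every form is free. Let $\varphi$ be a coordinate touched by activities $a^1,a^2,a^3$ from distinct links. For a form $\psi$, put $r_i(\psi)=\psi(a^i)/\varphi(a^i)$.

*Step 1: some visible $\psi$ has three distinct ratios.* The three points $a^i/\varphi(a^i)$ are distinct, so each pair is separated by a coordinate. If one coordinate separates all three, we are done. Otherwise, after relabeling, one coordinate has $r_1\ne r_2=r_3$ and another has $r_2\ne r_1=r_3$. Use $\varphi$ to eliminate $a^1$ from the first and $a^2$ from the second. After scaling, we get visible forms with ratios $(0,1,1)$ and $(1,0,1)$. Eliminating $a^3$ between them gives the ratios $(-1,1,0)$.

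*Step 2: a plane of free forms.* Relabel so that $r_3<r_1<r_2$. After eliminating $a^3$ with $\varphi$ and scaling, we may suppose that $\psi$ has ratios $(1,q,0)$ with $q>1$. Define $\varphi_1,\varphi_2$ by

$$\varphi=\varphi_1+\varphi_2,\qquad\psi=\varphi_1+q\varphi_2 .$$

Then $\varphi_1(a^2)=\varphi_2(a^1)=0$, and the other four values $\varphi_i(a^j)$ are nonzero. Starting from $H_0=\mathbb Z^m$, put

$$H_n'=(H_n\cap\Gamma_\varphi)+\mathbb Za^1,\qquad H_{n+1}=(H_n'\cap\Gamma_\psi)+\mathbb Za^2 .$$

These groups are definable. They have finite index because $\varphi(a^1)$ and $\psi(a^2)$ are nonzero. Since $\varphi_2=-\varphi_1$ on $\Gamma_\varphi$ and $\varphi_1=-q\varphi_2$ on $\Gamma_\psi$,

$$\varphi_2(H'_n)\subset\varphi_1(H_n),\qquad\varphi_1(H_{n+1})\subset q\,\varphi_2(H_n').$$

Thus both $\varphi_1(H_n)$ and $\varphi_2(H_n')$ lie in $q^n\varphi_1(\mathbb Z^m)$, whose least positive element tends to infinity. So the orders of $a^1$ modulo $H_n$ and of $a^2$ modulo $H'_n$ tend to infinity.

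For $n\ge1$, the group $H_n$ contains $(\Gamma_\varphi\cap\Gamma_\psi)+\mathbb Za^2$, which has finite index in $\ker\varphi_1$. Likewise, $H_n'$ contains $(\Gamma_\varphi\cap\Gamma_\psi)+\mathbb Za^1$, which has finite index in $\ker\varphi_2$. By Lemma 8(c), $\varphi_1$ and $\varphi_2$ are free. Neither vanishes at $a^3$, so their span consists of free forms by Lemma 8(b).

*Step 3: propagation.* Let $U$ be a maximal rational vector space of free forms containing $\varphi_1$ and $\varphi_2$. Let $B'$ be the set of activities at which some member of $U$ is nonzero. For each $b\in B'$, the space $U$ is spanned by forms that are nonzero at $b$. By Lemma 8(b) and maximality,

$$\text{every free form that is nonzero somewhere on }B'\text{ belongs to }U. \tag{11}$$

Let $\eta$ be a coordinate with $\eta(b)\ne0$ for some $b\in B'$. We claim that $\eta\in U$. The members of $U$ that vanish at $b$ form a proper subspace. So do those whose restriction to $B'$ is a multiple of the restriction of $\eta$, because $\varphi_1$ and $\varphi_2$ are independent on $\{a^1,a^2\}\subset B'$. Choose an integer-valued $\mu\in U$ outside both subspaces. Then

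$$\mu'=\mu-\frac{\mu(b)}{\eta(b)}\,\eta$$

is nonzero at some $b'\in B'$. By Lemmas 6 and 7(a), the groups

$$J_n=\{x:\ \mu(x)\in n\mathbb Z,\ \eta(x)=0\}+\mathbb Zb$$

are definable, and they have finite index. They contain $(\ker\mu\cap\ker\eta)+\mathbb Zb$, which has finite index in $\ker\mu'$. Since $\mu'(J_n)\subset n\mathbb Z$, the order of $b'$ modulo $J_n$ tends to infinity. Hence $\mu'$ is free by Lemma 8(c), and $\mu'\in U$ by (11). As $\mu(b)\ne0$, the claim follows.

Every activity touching this coordinate now lies in $B'$. By connectedness, $U$ contains all the coordinates, and so every form is free.

*Step 4: conclusion.* The set $X$ contains every character of finite order, so $\mathcal C$ contains every periodic function. Any function on $W$ has a periodic extension. Assertion (i) follows from Theorem 5.

For (ii), choose $f$ with $\Delta_bf=-1$ on $W'$ and $\Delta_bf=1$ on $W\setminus W'$. This can be done separately on each line parallel to $b$. Apply (i) on $W\cup(W+b)$ with $\varepsilon=1/4$, and add a class with activity $b$, cost 0, and a small positive rate. By (F2) and continuity in $t$, the signs of $\Delta_bV_t$ and $\Delta_bf$ agree on $W$ for all $t$ near $T$. Q.E.D.

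**COROLLARY 10.** Let $B$ be any network. Every problem on $B$ has an optimal threshold policy if and only if $B$ is narrow.

*Proof:* Sufficiency is Theorem 2.

For necessity, suppose first that $0<|b_k|<|b'_k|$ for two activities $b,b'$ and some buffer $k$. As in Lemma 6, the function $f(x)=\min_{j\in\mathbb Z}|x_k+jb'_k|$ lies in $\mathcal C$. It is periodic and not constant along $\mathbb Zb$, so there are $x$ and $c$ with

$$\Delta_bf(x+b)+c<0<\Delta_bf(x)+c .$$

Approximate $f$ by a return function, using Theorem 5, and add a class with activity $b$, cost $c$ and small rate. On an interval of time, it is then strictly optimal to accept at $x+b$ and to reject at $x$.

In the remaining case, all activities touching a given buffer change it by the same absolute amount. Distinct links are then not proportional, and some buffer is touched by three of them. Apply Theorem 9(ii) to the connected component of that buffer. Q.E.D.

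**REMARK.** Negative buffer contents are not essential to Theorem 9. Let the state space be $\mathbb Z_+^m$, with infeasible offers rejected and withdrawals truncated at zero. Translate $W$ and $g$ by $K(1,\dots,1)$, and let $D$ be the total length of all jumps and offered moves. Starting in the translate of $W$, the systems with and without the boundary agree unless $D\ge K-\max_W|x|$, and their costs are bounded by $C(1+D)$. So the conclusions hold on the translate of $W$ for large $K$.

## VI. APPLICATIONS

The networks below are unit networks. When connected, each falls under exactly one of Theorems 2 and 9. As always, Theorem 9 refers to all problems on the network, with batch streams and terminal costs allowed.

**EXAMPLE 1. Controlled Transfers Between Queues (Hajek–Weber–Stidham)**

The activities are admissions $e_k$, departures $-e_k$, and transfers $e_j-e_k$. The network is narrow exactly when each station has at most two neighbors, with the outside counted as one neighbor. The connected narrow networks are therefore the closed rings, and the lines whose controlled connections to the outside are at their ends. Movement may be allowed in either direction on each link.

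These are essentially the networks of [5] and [15], and Theorem 9 shows that the list cannot be lengthened. For instance, take three stations in series and add a controlled exit at the middle one. That buffer now has three links, and any acceptance region in a finite set of states can be optimal.

**EXAMPLE 2. Customer Selection with Several Resources (Miller–Morton)**

This is the multi-resource form of the selection problem of [10], with resources that are consumed rather than returned. Structural results for two resources are given in [11]. A customer requests one unit of each resource in a bundle $J$, so the activity is $-\sum_{k\in J}e_k$. Each bundle may be requested at several rewards.

If each resource belongs to at most two bundles, Theorem 2 gives an optimal threshold policy on $\mathbb Z_+^m$, with or without Poisson replenishment. This includes three resources requested in all three pairs, which is also dynamic matching on a triangle. There the usual submodularity argument is unavailable. In terms of the activity counts $d$, the cost contains strictly convex functions of $d_1+d_2$, $d_2+d_3$ and $d_1+d_3$ whenever the buffer costs are strictly convex, and no changes of sign make it submodular.

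If one of the three resources may also be requested alone, it is touched by three links, and Theorem 9 applies.

**EXAMPLE 3. Assembly to Order (Benjaafar–ElHafsi)**

Each component $k$ is made under control, with activity $e_k$. Each product consumes one unit of every component in a set of two or more. For a single product, state-dependent base-stock and rationing policies were shown to be optimal in [1].

Production already accounts for one link at each buffer. The network is therefore narrow exactly when no component is shared by two products with different component sets. As soon as one component is shared, Theorem 9 applies to the connected part of the system containing it. Thus no theorem asserting state-dependent base-stock policies for such a system can hold for all the finite horizon problems of Section II.
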